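# How much can adjusted Nelson–Aalen estimators be improved? Sharp efficiency bounds under bounded hazard ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjusted Nelson–Aalen estimator of a counterfactual cumulative incidence uses covariates only through the propensity score. We determine how much precision this can cost. Suppose that censoring is independent of the outcome and covariates. Suppose also that, within each treatment arm, the cause-specific hazards of any two individuals differ by a factor of at most $\Gamma$ and their weights by a factor of at most $\rho$. We give an explicit constant $R(\Gamma,\rho)$ such that no regular nonparametric estimator reduces the asymptotic variance of the known-propensity estimator by more than this factor, even with post-treatment covariates. With two or more competing events the constant is sharp, and it is approached simply by fitting the propensity score by logistic regression. It equals $(1+\Gamma)^2/(4\Gamma)$ for constant weights. It is at most $7/3$ for every $\rho$ if $\Gamma\le2$, and it grows like $\rho^{(\Gamma-2)/(\Gamma-1)}$ if $\Gamma>2$. With baseline covariates only, the value for constant weights and the growth exponent persist under marginally independent censoring, provided that the hazard bound also holds given the censoring time.

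## 1 Introduction

In studies with competing risks, treatments are commonly compared through their counterfactual cumulative incidence functions (CIFs). There are two main ways to use covariates for this purpose. The first weights the counting processes by the inverse treatment probability, which gives adjusted Kaplan–Meier and Nelson–Aalen estimators (Winnett and Sasieni, 2002; Xie and Liu, 2005). The second also fits the conditional hazards, and can reach the semiparametric efficiency bound (Robins and Rotnitzky, 1992; Rytgaard and van der Laan, 2024). The first is much simpler, especially when covariates vary over time.

Deng and Wang (2024) studied the adjusted Nelson–Aalen estimator with an estimated propensity score. They regarded the efficiency loss of nonparametric estimation as tolerable. They found in simulations and data that estimating the propensity score changes the variance very little, and they suggested failure time models as a route to higher efficiency. These observations raise one question: by how much can any use of the covariates reduce the variance?

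Existing results answer this question one distribution at a time. Estimating the propensity score can reduce the variance (Robins et al., 1994; Hirano et al., 2003), and Zhang et al. (2025) showed by simulation that the reduction matters for the weighted Kaplan–Meier estimator when covariates are strongly prognostic. Xu et al. (2026) identified that estimator as an augmented weighting estimator and proposed calibrated alternatives. Li et al. (2023) estimated the gain from covariate adjustment using external data. Farina et al. (2026) bounded the gain of their augmented Kaplan–Meier estimator through the variance of the influence function explained by covariates. These quantities depend on the unknown distribution. We are not aware of a sharp bound that is uniform over baseline hazards, covariate distributions and censoring distributions.

In this article, we give such a bound in terms of the largest hazard ratio $\Gamma$ and the largest weight ratio $\rho$ within an arm. When censoring is independent of the outcome and covariates, and there are at least two competing events, we find the exact worst-case gain over the known-propensity estimator. For $\Gamma\le2$, the gain is at most $9/8$ in a simple randomized trial and at most $7/3$ however poor the overlap. For every $\Gamma>2$, the worst-case gain diverges as overlap deteriorates, and we find its rate and leading constant. The examples that prove sharpness use nothing more than a fitted logistic propensity score. The same constant therefore measures how far the empirical finding of Deng and Wang can be turned into a theorem.

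The value for constant weights is the Kantorovich constant, familiar from the efficiency of least squares (Bloomfield and Watson, 1975). It corresponds to a variance reduction by the fraction $\{(\Gamma-1)/(\Gamma+1)\}^2$. Asoodeh and Zhang (2024) obtained this fraction as the sharp $\chi^2$ contraction bound for channels whose *likelihood* ratios are at most $\Gamma$. Their theorem does not apply here, because a bound on hazard ratios gives no uniform bound on likelihood ratios.

Section 2 gives the assumptions and the estimator. Section 3 states the bounds and their sharpness. Section 4 evaluates them numerically, and Section 5 discusses their scope. All proofs are in Supplementary Material A.

## 2 Estimation

We follow the notation of Deng and Wang (2024). Let $X$ denote baseline covariates, $A\in\{0,1\}$ the treatment, and $e(a;x)=P(A=a\mid X=x)$ the propensity score. Under treatment $a$, the first event occurs at time $\tilde T^a$ and has type $\tilde\Delta^a\in\{1,\dots,J\}$. The censoring time is $\tilde C^a\le t^*$, where $t^*$ is the end of the study. Write
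$$
\tilde N_k^a(s)=I\{\tilde T^a\le s,\tilde\Delta^a=k\},\qquad \tilde Y^a(s)=I\{\tilde T^a\ge s\}.
$$
The processes $N_k^a$ and $Y^a$ are defined in the same way from $T^a=\tilde T^a\wedge\tilde C^a$ and $\Delta^a=\tilde\Delta^aI\{\tilde T^a\le\tilde C^a\}$.

We also allow a post-treatment covariate process $L^a$, stopped at $\tilde T^a$. Let $H^a=(X,L^a,\tilde T^a,\tilde\Delta^a)$, and let $\mathcal F_s^a$ be the right-continuous filtration generated by $X$, $L^a$ and the $\tilde N_k^a$.

**Assumption 1 (Ignorability).** $A\perp(H^a,\tilde C^a)\mid X$ for $a=0,1$.

**Assumption 2 (Random censoring).** $\tilde C^a\perp(\tilde T^a,\tilde\Delta^a)$ for $a=0,1$.

We call censoring *fully independent* if $\tilde C^a\perp H^a$ for $a=0,1$. This is the leading case of Assumption 2 and the one simulated by Deng and Wang.

**Assumption 3 (Positivity).** For $a=0,1$, $e(a;X)$ is bounded away from zero and $P\{Y^a(t^*)=1\}>0$.

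**Assumption 4 (Consistency).** We observe $n$ independent copies of $X$, $A$, $T=T^A$, $\Delta=\Delta^A$ and the path of $L^A$ up to $T$.

These are the identifying assumptions of Deng and Wang, extended to $L^a$. The next two assumptions define the class over which we take the worst case.

**Assumption 5 (Hazard ratio).** On $[0,t^*]$, each $\tilde N_k^a$ has an $\mathcal F^a$-intensity $\tilde Y^a(s)\lambda_k^a(s)$. For deterministic integrable functions $\underline\lambda_k^a\ge0$,
$$
\underline\lambda_k^a(s)\le\lambda_k^a(s)\le\Gamma\,\underline\lambda_k^a(s).
$$

The constant $\Gamma\ge1$ compares individuals in the same arm at the same time. It does not restrict the treatment effect or the baseline hazards, and hazards may cross. In cause-specific Cox models, $\log\Gamma$ is the largest range of a linear predictor.

**Assumption 6 (Weight ratio).** $e(a;x)\le\rho\,e(a;x')$ for $a=0,1$ and all $x,x'$.

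A simple randomized trial has $\rho=1$. If $c\le e(a;X)\le1-c$, one may take $\rho=(1-c)/c$.

Let $\Lambda_k^a$ be the population-level cumulative cause-specific hazard. Put $S^a=\exp(-\sum_k\Lambda_k^a)$, $F_j^a(t)=\int_0^tS^a\,d\Lambda_j^a$ and $G^a(s)=P(\tilde C^a\ge s)$. With $w(a;A,X)=I\{A=a\}/e(a;X)$, the adjusted Nelson–Aalen estimators with a known propensity score are
$$
\widetilde\Lambda_k^a(t)=\int_0^t\frac{\sum_iw(a;A_i,X_i)\,dN_{ik}(s)}{\sum_iw(a;A_i,X_i)Y_i(s)},\qquad
\widetilde F_j^a(t)=\int_0^t\exp\Big\{-\sum_k\widetilde\Lambda_k^a(s)\Big\}d\widetilde\Lambda_j^a(s),
$$
where $N_{ik}$ and $Y_i$ are the observed processes.

Fix $j$ and $0<t\le t^*$. Our estimand is $\psi=\kappa_1F_j^1(t)+\kappa_0F_j^0(t)$ for given constants $\kappa_0,\kappa_1$. This covers each CIF and the treatment effect $\tau_j(t)=F_j^1(t)-F_j^0(t)$. By the functional delta method (Deng and Wang, 2024, Section 3), the plug-in estimator has influence function $\varphi=\sum_a\kappa_aw(a;A,X)\xi^a$, where
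$$
\xi^a=\sum_k\int_0^th_k^a(s)\{dN_k^a(s)-Y^a(s)\,d\Lambda_k^a(s)\}, \tag{1}
$$
$$
h_k^a(s)=\frac{I\{k=j\}-q^a(s)}{G^a(s)},\qquad q^a(s)=\frac{F_j^a(t)-F_j^a(s)}{S^a(s)}.
$$
Its asymptotic variance is
$$
V=\sum_a\kappa_a^2\,E\{(\xi^a)^2/e(a;X)\}. \tag{2}
$$
This is also the quantity targeted by the naive variance estimator, which treats fitted weights as known.

## 3 Asymptotic efficiency and its limits

An estimator $\widehat\psi$ is *regular* at $P$ in a model if the following holds along every submodel $P_\epsilon$ through $P$ that is differentiable in quadratic mean. Under $P_{h/\sqrt n}$, the sequence $\sqrt n\{\widehat\psi-\psi(P_{h/\sqrt n})\}$ has a limit law that does not depend on $h$. The variance of that law is the asymptotic variance.

### 3.1 When censoring is fully independent

Let $\mathcal M_0$ be the model defined by Assumptions 1–4 and fully independent censoring, in which the law of $X$, the propensity score and the censoring distributions are all known. An estimator that is regular in a larger model is regular in $\mathcal M_0$. This includes the model of Assumptions 1–4 and the usual nonparametric model with conditionally independent censoring. Assumptions 5 and 6 are conditions on the true law and are not part of the model.

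For $0\le y\le1$, define
$$
p_0=\frac{\Gamma y}{1+\Gamma},\qquad p_1=\frac{y^\Gamma}{1+\Gamma},\qquad v_x=p_x(1-p_x)\quad(x=0,1). \tag{3}
$$
The key step is to find how far apart the remaining risks of two individuals can be.

**Lemma 1.** *Under Assumption 5, fix $a$ and $u<t$, and let $Q_u=P(\tilde T^a\le t,\tilde\Delta^a=j\mid\mathcal F_u^a)$. There is a nonrandom $y\in[0,1]$ such that either $Q_u\in[p_1,p_0]$ almost surely on $\{\tilde T^a>u\}$, or $1-Q_u\in[p_1,p_0]$ almost surely on that event.*

Define
$$
U(y,z,r)=\frac{(p_0-p_1)^2\,z(r+z)}{(1+z)^2(rzv_1+v_0)},\qquad
R(\Gamma,\rho)=1+\sup_{0<y\le1,\ z>0}U(y,z,\rho). \tag{4}
$$
The arguments describe two strata with risks $p_1$ and $p_0$, relative size $z$ and relative weight $r$.

**Theorem 1.** *Under Assumptions 1–6 with fully independent censoring, every estimator of $\psi$ that is regular in $\mathcal M_0$ has asymptotic variance at least $V/R(\Gamma,\rho)$.*

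The constant does not depend on the amount of censoring, the time $t$, or the number and kind of covariates. Its dependence on the weights changes at $\Gamma=2$.

**Theorem 2.** *The constant in (4) has the following properties.*

*(i) For all $\Gamma,\rho\ge1$,*
$$
R(\Gamma,1)=\frac{(1+\Gamma)^2}{4\Gamma},\qquad
R(\Gamma,\rho)\le1+\frac{(1+\rho)^2}{4\rho}\cdot\frac{(\Gamma-1)^2}{4\Gamma}.
$$

*(ii) If $\Gamma\le2$, then*
$$
\sup_{\rho\ge1}R(\Gamma,\rho)=1+\sup_{0<y\le1}\frac{(\Gamma y-y^\Gamma)^2}{y^\Gamma(1+\Gamma-y^\Gamma)}\le\frac73,
$$
*with equality at $\Gamma=2$.*

*(iii) If $\Gamma>2$ and $\gamma=1/(\Gamma-1)$, then, as $\rho\to\infty$,*
$$
R(\Gamma,\rho)\sim K_\Gamma\,\rho^{(\Gamma-2)/(\Gamma-1)},\qquad
K_\Gamma=\frac{(1+\gamma)^{2+2\gamma}(1-\gamma)^{2-2\gamma}}{4(1+2\gamma)}.
$$

### 3.2 When the propensity score is estimated

Suppose that the propensity score is fitted by maximum likelihood in a correctly specified, smooth parametric model with score $\dot\ell=\dot e(A;X;\theta)/e(A;X;\theta)$. Since $\partial w/\partial\theta=-w\dot\ell$, the usual expansion gives the influence function
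$$
\varphi-E(\varphi\dot\ell')\{E(\dot\ell\dot\ell')\}^{-1}\dot\ell. \tag{5}
$$
Theorem 3 of Deng and Wang (2024) displays $\dot e/e^2$ in place of $\dot e/e$. One of those factors $1/e$ is already contained in their weighted process $M_j$.

Let $V_{\rm est}$ be the variance of (5). Because (5) is a projection residual, $V_{\rm est}\le V$, as in Robins et al. (1994). The correction in (5) is a function of $(A,X)$ and hence orthogonal to all scores of $\mathcal M_0$, so the estimator remains regular there. Under the conditions of Theorem 1, it follows that
$$
1\le V/V_{\rm est}\le R(\Gamma,\rho). \tag{6}
$$
The naive standard error is thus asymptotically too large by a factor of at most $\sqrt{R(\Gamma,\rho)}$. Neither this bound nor Theorem 1 can be improved.

**Theorem 3.** *Let $J\ge2$, and let $\psi$ be $F_j^1(t)$ or $\tau_j(t)$. Consider laws with $V>0$ that satisfy Assumptions 1–5, with one binary covariate and no censoring before $t^*$. Fit the propensity score by logistic regression with an intercept and a slope.*

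*(i) Over such laws satisfying Assumption 6, $\sup V/V_{\rm est}=R(\Gamma,\rho)$.*

*(ii) For $\psi=\tau_j(t)$, over such laws with $e(a;x)\equiv1/2$, $\sup V/V_{\rm est}=(1+\Gamma)^2/(4\Gamma)$.*

*(iii) If $\Gamma>2$, over such laws with $c\le e(a;x)\le1-c$,*
$$
\sup V/V_{\rm est}\sim K_\Gamma\,c^{-(\Gamma-2)/(\Gamma-1)}\qquad(c\to0).
$$

The extremal laws have two phases. In the first, a competing event removes the heavily weighted stratum $\Gamma$ times as fast as the other. In the second, the strata have the same total hazard, but their event types are tilted in opposite directions.

This explains the threshold. For small $y$, the outcome variance in the heavily weighted stratum is of order $y^\Gamma$. The squared distance between its risk and the population risk is of order $y^2$. Known weights inflate both terms, whereas fitted weights inflate only the first. The second term dominates exactly when $\Gamma>2$.

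### 3.3 When censoring depends on covariates

Assumption 2 allows censoring to depend on $X$. For example, censoring and failure may be driven by independent components of $X$. The constant for $\rho=1$ and the exponent for $\Gamma>2$ persist in this setting. The next theorem also covers $\psi=\sum_a\kappa_a\Lambda_j^a(t)$, for which (1) and (2) hold with $h_k^a=I\{k=j\}/(S^aG^a)$.

**Theorem 4.** *Suppose that there are only baseline covariates, that Assumptions 1–4 and 6 hold, and that Assumption 5 holds for the hazards given $(X,\tilde C^a)$. Let $\psi=\sum_a\kappa_aF_j^a(t)$ or $\psi=\sum_a\kappa_a\Lambda_j^a(t)$. If an estimator is regular in the model of Assumptions 1–4 and has asymptotic variance $V'$, then*
$$
V\le\Big\{1+\rho\,\frac{(\Gamma-1)^2}{4\Gamma}\Big\}V'.
$$
*If $\Gamma>2$, then also $V\le C_\Gamma\,\rho^{(\Gamma-2)/(\Gamma-1)}V'$, where $C_\Gamma$ depends only on $\Gamma$.*

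The hazard condition reduces to Assumption 5 if censoring is also independent of failure given $X$. The laws in Theorem 3 satisfy it, and the estimator used there is regular in this model because its propensity model is saturated. For the estimands of Theorem 3 with $J\ge2$, the first bound is therefore sharp at $\rho=1$, and the exponent in the second is sharp.

## 4 Numerical studies

Table 1 brackets $R(\Gamma,\rho)$ by closed-form expressions, with no simulation involved. The upper values come from Theorem 2(i). The lower values are
$$
1+U(1,1/\rho,\rho)=1+\frac{(\Gamma-1)^2(1+\rho^2)}{2\Gamma(1+\rho)^2}.
$$

**Table 1.** The worst-case variance ratio $R(\Gamma,\rho)$. Intervals are rounded outward.

| $\Gamma$ | $\rho=1$ | $\rho=2$ | $\rho=4$ | $\rho=9$ |
|---|---|---|---|---|
| 1.5 | 25/24 | [1.04, 1.05] | [1.05, 1.07] | [1.06, 1.12] |
| 2 | 9/8 | [1.13, 1.15] | [1.17, 1.20] | [1.20, 1.35] |
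| 3 | 4/3 | [1.37, 1.38] | [1.45, 1.53] | [1.54, 1.93] |
| 5 | 9/5 | [1.88, 1.90] | [2.08, 2.25] | [2.31, 3.23] |

For instance, suppose that censoring is fully independent, hazards vary at most twofold, and propensity scores lie in $[0.2,0.8]$. Then the naive standard error asymptotically exceeds that of any regular estimator by less than 10%.

With poor overlap, a threefold hazard ratio is enough for a large effect. In the construction of Section A.4, take $\Gamma=3$, $y=0.1$, $z=1/3$, $e(1;1)=1/901$ and $e(1;0)=900/901$. The limiting risks are $p_1=0.00025$ and $p_0=0.075$. For $F_j^1(t)$, they give $V\approx0.817$ and $V_{\rm est}\approx0.109$. The naive standard error is then too large by a factor of about 2.7.

## 5 Discussion

Under fully independent censoring, the small effect of estimating the propensity score and the small cost of omitting hazard models are governed by the same constant. For a given distribution, hazard models and post-treatment covariates may gain more than a fitted propensity score. In the worst case over Assumptions 5 and 6, with at least two competing events, they gain no more.

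We note four limits of these results. First, $\Gamma$ bounds the whole range of the hazard. Cox models with unbounded covariates, including the simulation design of Deng and Wang, are not covered.

Second, the competitors must be regular without a model for the hazards. An estimator whose validity depends on such a model may gain more. The comparison also takes $n\to\infty$ at a fixed law before the worst case is taken.

Third, sharpness uses two event types and laws under which few individuals remain at risk at time $t$. Theorem 3(i) also lets the treated fraction tend to zero, although parts (ii) and (iii) do not. The bounds remain valid for a single event type or for rare events, but we do not claim that they are sharp there.

Fourth, when censoring depends on covariates and $\rho>1$, Theorem 4 does not give the exact constant. Finding it remains open.

## Supplementary material

## A Proofs of theoretical results

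We omit the superscript $a$ when working in one arm, and then write $e=e(a;X)$. Put $d=p_0-p_1$. Since $p_1\le p_0$ and $p_0+p_1\le1$, we have $v_1\le v_0$. Also, $U(y,z,\rho)\le\rho d^2/v_0\le\rho\Gamma$, so $R$ is finite.

### A.1 Lemma 1 (Range of the remaining risk)

Let $\alpha=\underline\lambda_j$ and $\beta=\sum_{k\ne j}\underline\lambda_k$. Let $p_-$ and $p_+$ solve
$$
-p_-'=\alpha(1-p_-)-\Gamma\beta p_-,\qquad -p_+'=\Gamma\alpha(1-p_+)-\beta p_+,\qquad p_\pm(t)=0.
$$
These are the remaining risks under the hazard pairs $(\alpha,\Gamma\beta)$ and $(\Gamma\alpha,\beta)$, so they lie in $[0,1]$.

The bounded process $\tilde N_j(s)+I\{\tilde T>s\}p_-(s)$ has drift
$$
\tilde Y\Big\{(\lambda_j-\alpha)(1-p_-)+\Big(\Gamma\beta-\sum_{k\ne j}\lambda_k\Big)p_-\Big\}\ge0.
$$
It is therefore a submartingale with terminal value $\tilde N_j(t)$. The process built from $p_+$ is a supermartingale by the same calculation. Hence $p_-(u)\le Q_u\le p_+(u)$ on $\{\tilde T>u\}$.

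Put $\mathsf a(s)=\int_u^s\alpha$ and $\mathsf b(s)=\int_u^s\beta$, and now write $p_\pm$ for $p_\pm(u)$. Then
$$
p_-=\int_u^t\exp(-\mathsf a-\Gamma\mathsf b)\,d\mathsf a,\qquad
p_+=\Gamma\int_u^t\exp(-\Gamma\mathsf a-\mathsf b)\,d\mathsf a.
$$
The measure $d\pi=(1+\Gamma)\exp\{-(1+\Gamma)\mathsf a\}\,d\mathsf a$ has mass at most one. With $f=\exp(\mathsf a-\mathsf b)$, Hölder's inequality gives
$$
(1+\Gamma)p_-=\int f^\Gamma d\pi\ \ge\ \Big(\int f\,d\pi\Big)^\Gamma=\Big\{\frac{(1+\Gamma)p_+}{\Gamma}\Big\}^\Gamma. \tag{S1}
$$
Set $\alpha=0$ and $\beta=1$ after $t$. Then
$$
1-p_+=\int_u^\infty\exp(-\mathsf b-\Gamma\mathsf a)\,d\mathsf b,\qquad
1-p_-=\Gamma\int_u^\infty\exp(-\Gamma\mathsf b-\mathsf a)\,d\mathsf b.
$$
Exchanging $\mathsf a$ and $\mathsf b$ shows that (S1) also holds with $(1-p_+,1-p_-)$ in place of $(p_-,p_+)$.

If $p_+\le\Gamma/(1+\Gamma)$, take $y=(1+\Gamma)p_+/\Gamma$. Then $p_+=p_0$, and (S1) gives $p_-\ge p_1$. Otherwise, (S1) gives $p_->1/(1+\Gamma)$, and we take $y=(1+\Gamma)(1-p_-)/\Gamma<1$. The exchanged inequality then gives $[1-p_+,1-p_-]\subset[p_1,p_0]$. ∎

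### A.2 Theorem 1 (Lower bound for the variance)

We first solve an extremal problem at a single time.

**Lemma 2.** *Suppose that $Q\in[p_1,p_0]$ for some fixed $y$, and that $\omega\in[\omega_0,\rho\omega_0]$ for a constant $\omega_0>0$. For any joint law of $(Q,\omega)$,*
$$
E\{\omega(Q-EQ)^2\}\le\{R(\Gamma,\rho)-1\}\,E\{\omega Q(1-Q)\}.
$$

*Proof.* Write $R=R(\Gamma,\rho)$. We claim that $U(y,z,r)\le R-1$ for $1/\rho\le r\le\rho$. As a ratio of affine functions of $r$, $U$ is monotone in $r$, so only $r=1/\rho$ needs checking. We have
$$
U(y,1/z,1/\rho)=\frac{d^2z(\rho+z)}{(1+z)^2(v_1+\rho zv_0)}.
$$
If $\rho z\ge1$, this is at most $U(y,z,\rho)$ because $v_1\le v_0$. If $\rho z<1$, it is at most
$$
U\{y,1/(\rho^2z),\rho\}=\frac{d^2\rho z(1+\rho^3z)}{(1+\rho^2z)^2(v_1+\rho zv_0)},
$$
because
$$
\rho(1+\rho^3z)(1+z)^2-(\rho+z)(1+\rho^2z)^2=z(1-\rho z)(\rho-1)^3(\rho+1)\ge0.
$$
This proves the claim.

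Scale $\omega$ so that $\omega_0=1$. If $EQ$ is an endpoint of $[p_1,p_0]$, the lemma is trivial. Otherwise, write $EQ=(zp_1+p_0)/(1+z)$ with $z>0$. The function $f(p)=(p-EQ)^2-(R-1)p(1-p)$ is convex, and so is $\Phi=\max(f,\rho f)$. Therefore
$$
E\{\omega f(Q)\}\le E\Phi(Q)\le\frac{z\Phi(p_1)+\Phi(p_0)}{1+z}.
$$
For some $r\in\{1/\rho,1,\rho\}$, the right side is a positive multiple of
$$
rzf(p_1)+f(p_0)=(rzv_1+v_0)\{U(y,z,r)-(R-1)\}\le0.\qquad∎
$$

**Step 1: the variance of the adjusted estimator.** We use a form of the variance decomposition for censored data of Robins and Rotnitzky (1992). Let $\nu$ be the finite positive measure on $[0,t)$ with $\nu([0,s))=1/G(s)$ for $0<s\le t$. Put
$$
D=\tilde N_j(t),\qquad \bar Q_s=\tilde N_j(s)+I\{\tilde T>s\}q(s).
$$
Since $dq=-\sum_k(I\{k=j\}-q)\,d\Lambda_k$, equation (1) reads
$$
\xi=\int_{(0,t]}\frac{I\{\tilde C\ge s\}}{G(s)}\,d\bar Q_s.
$$
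The path $\bar Q$ has finite variation, is determined by $H$, and ends at $D$. Since $\tilde C\perp H$, Fubini's theorem gives
$$
E(\xi^2\mid H)=\iint\frac{d\bar Q_s\,d\bar Q_{s'}}{G(s\wedge s')}=\int(D-\bar Q_u)^2\,\nu(du).
$$
Hence
$$
V_a:=E(\xi^2/e)=\int E\{(D-\bar Q_u)^2/e\}\,\nu(du).
$$

**Step 2: comparison within each risk set.** With $Q_u=E(D\mid\mathcal F_u)$, define
$$
W_a=\int E\{(D-Q_u)^2/e\}\,\nu(du).
$$
On $\{\tilde T\le u\}$, we have $D=Q_u=\bar Q_u$. On $\{\tilde T>u\}$,
$$
E\{(D-Q_u)^2\mid\mathcal F_u\}=Q_u(1-Q_u),
$$
$$
E\{(D-\bar Q_u)^2\mid\mathcal F_u\}=Q_u(1-Q_u)+\{Q_u-q(u)\}^2.
$$
Moreover, $q(u)=E(Q_u\mid\tilde T>u)$. Apply Lemma 2 conditionally on $\tilde T>u$, with $\omega=1/e$ and with $Q=Q_u$ or $1-Q_u$ as supplied by Lemma 1. Integrating over $u$ yields
$$
V_a\le R(\Gamma,\rho)\,W_a. \tag{S2}
$$

**Step 3: a submodel.** Let $W=\sum_a\kappa_a^2W_a$. If $W=0$, then $V=0$ by (S2), so assume that $W>0$. In each arm, define
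$$
g=\frac1e\int(D-Q_u)\,\nu(du).
$$
This variable is bounded and satisfies $E(g\mid X)=0$. Multiply the law of $H^a$ by $1+\epsilon\kappa_ag^a$, keep the treatment and censoring mechanisms, and couple the arms independently given $X$. For small $|\epsilon|$, this defines a submodel of $\mathcal M_0$. Since $E\{D(D-Q_u)/e\}=E\{(D-Q_u)^2/e\}$, the derivative of the estimand is $\dot\psi=W$.

The observed likelihood ratio is linear in $\epsilon$ with a bounded coefficient, so the submodel is differentiable in quadratic mean. Its information $\mathcal I$ can only increase if we reveal $\tilde C^A$ and the whole history up to that time. On $\{A=a,\tilde C=s\}$, the score of this larger observation is $\kappa_ag_s$, where
$$
g_s=E(g\mid\mathcal F_s)=\frac1e\int I\{u<s\}(Q_s-Q_u)\,\nu(du).
$$
Here $Q_s=D$ for $s\ge t$.

Martingale increments are orthogonal, and $e$ is $\mathcal F_0$-measurable. Thus $\mu((u,s])=E\{(Q_s-Q_u)^2/e\}$ defines a measure concentrated on $(0,t]$, and
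$$
E(eg_s^2)=\iint I\{u\vee u'<s\}\,\mu((u\vee u',s])\,\nu(du)\,\nu(du')=\int_{(0,s]}G^{-2}\,d\mu.
$$
Averaging over the law of $\tilde C$ gives
$$
\int_{(0,t]}G^{-1}\,d\mu=\int\mu((u,t])\,\nu(du)=W_a.
$$
Therefore $\mathcal I\le W$.

By the convolution theorem (van der Vaart, 1998, Theorem 8.8), the limit law of a regular estimator is the convolution of $N(0,\dot\psi^2/\mathcal I)$ with another law. Its variance is thus at least $W^2/\mathcal I\ge W$. By (S2), $W\ge V/R(\Gamma,\rho)$. ∎

### A.3 Theorem 2 (Evaluation of the constant)

**Part (i).** Write $p_x=\sin^2\vartheta_x$ with $0<\vartheta_x<\pi/2$. Then
$$
\sup_zU(y,z,1)=\sup_z\frac{d^2}{v_0+v_1+zv_1+v_0/z}=\frac{d^2}{(\sqrt{v_0}+\sqrt{v_1})^2}=\tan^2(\vartheta_0-\vartheta_1).
$$
Differentiation in $y$ gives
$$
2y(\vartheta_0-\vartheta_1)'=\sqrt{\frac{p_0}{1-p_0}}-\Gamma\sqrt{\frac{p_1}{1-p_1}}.
$$
By (3), this is nonnegative exactly when $1+(\Gamma-1)y^\Gamma\ge\Gamma y^{\Gamma-1}$. That is the weighted arithmetic–geometric mean inequality. The maximum is therefore attained at $y=z=1$ and equals $(\Gamma-1)^2/(4\Gamma)$.

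For general $\rho$, note that $(\rho+z)+(1+\rho z)=(1+\rho)(1+z)$. Hence $4(\rho+z)(1+\rho z)\le(1+\rho)^2(1+z)^2$, which gives
$$
U(y,z,\rho)\le\frac{(1+\rho)^2}{4\rho}\,U(y,\rho z,1).
$$

**Part (ii).** We have $v_0\ge v_1$ and $z(\rho+z)\le(1+z)^2(1+\rho z)$. For every $\Gamma$, it follows that
$$
U(y,z,\rho)\le\frac{d^2}{v_1}=\frac{(\Gamma y-y^\Gamma)^2}{y^\Gamma(1+\Gamma-y^\Gamma)}. \tag{S3}
$$
This bound is approached by letting $\rho\to\infty$ and then $z\to0$.

For fixed $y$, $p_0$ increases with $\Gamma$ and $p_1\le1/2$ decreases, so $d^2/v_1$ increases. At $\Gamma=2$ it equals $(2-y)^2/(3-y^2)$. This function decreases on $(0,1]$ and has supremum $4/3$.

**Part (iii).** Put $x=\rho zp_1/p_0=\rho zy^{\Gamma-1}/\Gamma$, and define
$$
U_0=\frac{\rho zp_0^2}{(1+z)^2(\rho zp_1+p_0)}
=\frac{\Gamma^{1+\gamma}}{1+\Gamma}\,\rho^{1-\gamma}\,\frac{z^{1-\gamma}}{(1+z)^2}\,\frac{x^\gamma}{1+x}.
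$$
Over $z,x>0$, the maximum is $K_\Gamma\rho^{1-\gamma}$, attained at $z=(1-\gamma)/(1+\gamma)$ and $x=\gamma/(1-\gamma)$. Since $d\le p_0$ and $(1-p_0)p_i\le v_i\le p_i$ for $i=0,1$,
$$
\Big(1-\frac{p_1}{p_0}\Big)^2U_0\le U(y,z,\rho)\le\frac{U_0+p_0}{1-p_0}.
$$
At the maximizer, $y=\{\Gamma x/(\rho z)\}^\gamma\to0$ as $\rho\to\infty$. It is therefore eventually admissible, and $p_1/p_0\to0$. This proves that $\liminf R/\rho^{1-\gamma}\ge K_\Gamma$.

For the reverse inequality, fix $y_0\in(0,1)$. On $y\ge y_0$, (S3) bounds $U$ uniformly in $z$ and $\rho$. On $y\le y_0$, we have $U\le(K_\Gamma\rho^{1-\gamma}+1)/(1-y_0)$. Let $\rho\to\infty$ and then $y_0\to0$. Finally, $1-\gamma=(\Gamma-2)/(\Gamma-1)$. ∎

### A.4 Theorem 3 (Sharpness with an estimated propensity score)

The upper bounds follow from (6) and Theorem 2, with $\rho=(1-c)/c$ in part (iii).

Without censoring, $\xi^a=D^a-E(D^a)$, where $D^a=\tilde N_j^a(t)$. Since $X$ is binary, the logistic scores span all functions of $(A,X)$ with mean zero given $X$. Thus (5) equals $\varphi-E(\varphi\mid A,X)+E(\varphi\mid X)$, and
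$$
V_{\rm est}=\sum_a\kappa_a^2E\Big\{\frac{\operatorname{var}(D^a\mid X)}{e(a;X)}\Big\}+\operatorname{var}\Big\{\sum_a\kappa_aE(D^a\mid X)\Big\}. \tag{S4}
$$

Label the event of interest as 1. Fix $y\in(0,1]$, $z>0$ and $b>0$, and let $P(X=1)=z/(1+z)$. In arm 1, use the following hazards $(\lambda_1,\lambda_2)$, where $b_0=-2(\log y)/t$. All other hazards in this arm are zero.

| Period | $X=0$ | $X=1$ |
|---|---|---|
| $(0,t/2]$ | $(0,\ b_0)$ | $(0,\ \Gamma b_0)$ |
| $(t/2,t]$ | $(\Gamma b,\ b)$ | $(b,\ \Gamma b)$ |

Assumption 5 holds, survival to $t^*$ has positive probability, and
$$
E(D^1\mid X=x)=p_x\,[1-\exp\{-(1+\Gamma)bt/2\}]\to p_x\qquad(b\to\infty).
$$
In arm 0, take hazards that do not depend on $X$, with $F_1^0(t)=\delta$. Set $e(1;1)=\varepsilon$ and $e(1;0)=\rho\varepsilon$, where $0<\varepsilon\le1/(1+\rho)$. Then $(1-\varepsilon)/(1-\rho\varepsilon)\le\rho$, so Assumption 6 holds in both arms.

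Let $b\to\infty$ and $\delta\to0$. By (2) and (S4),
$$
\frac V{V_{\rm est}}\to\frac{1+U(y,z,\rho)}{1+\operatorname{var}(p_X)/E\{v_X/e(1;X)\}}
\ \ge\ \frac{1+U(y,z,\rho)}{1+\rho\varepsilon p_0/(1-p_0)}. \tag{S5}
$$
The inequality uses $\operatorname{var}(p_X)\le P(X=0)p_0^2$ and $E\{v_X/e(1;X)\}\ge P(X=0)v_0/(\rho\varepsilon)$.

For part (i), let $\varepsilon\to0$ and take the supremum over $(y,z)$.

For part (ii), use the tabulated hazards in both arms, with $y=z=1$ and $e\equiv1/2$. The last term of (S4) vanishes. As $b\to\infty$, $V\to1$ and $V_{\rm est}\to4\Gamma/(1+\Gamma)^2$.

For part (iii), take $\varepsilon=c$ and $\rho=(1-c)/c$ in (S5), and use the maximizer of $U_0$ from Section A.3. There $p_0\to0$, so the right side of (S5) is asymptotic to $K_\Gamma c^{-(\Gamma-2)/(\Gamma-1)}$. ∎

### A.5 Theorem 4 (Covariate-dependent censoring)

We first prove two inequalities for uncensored data. The first uses inverse-hazard weights, as in weighted least squares for the additive hazards model (Huffer and McKeague, 1991). Write $R_1=(1+\Gamma)^2/(4\Gamma)$.

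**Lemma 3.** *Suppose that the hazards $\lambda_k(s\mid X)$ satisfy Assumption 5, and let $\bar\lambda_k$ be the marginal hazards. For bounded deterministic functions $h_k$, put*
$$
\xi=\sum_k\int_0^th_k\,(d\tilde N_k-\tilde Y\bar\lambda_k\,ds),\qquad m=E(\xi\mid X),\qquad\sigma^2=\operatorname{var}(\xi\mid X).
$$
*Then $E\xi^2\le R_1E\sigma^2$. If $\Gamma>2$ and $0<\eta\le1/2$, then also*
$$
m^2\le8\,(B_\Gamma\eta^{2-\Gamma}\sigma^2+\eta E\xi^2),\qquad B_\Gamma=1+\frac\Gamma{\Gamma-2}.
$$

*Proof.* The marginal hazard $\bar\lambda_k(s)=E\{\lambda_k(s\mid X)\mid\tilde T\ge s\}$ lies in the same interval as the conditional hazards. Where $\underline\lambda_k=0$, all these hazards vanish, and we set their ratios to one. In the filtration of the events alone, $\xi$ is a martingale integral. Hence $E\xi=0$ and $E\xi^2=\sum_k\int_0^th_k^2S\bar\lambda_k\,ds$.

Define
$$
\zeta=\sum_k\int_0^t\frac{h_k\bar\lambda_k}{\lambda_k(s\mid X)}\{d\tilde N_k-\tilde Y\lambda_k(s\mid X)\,ds\}.
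$$
Then $E(\zeta\mid X)=0$. Bayes' formula gives
$$
E\{\bar\lambda_k(s)/\lambda_k(s\mid X)\mid\tilde T=s,\tilde\Delta=k\}=1,
$$
so $E(\zeta\mid\tilde T,\tilde\Delta)=\xi$.

The Kantorovich inequality states that $E(Z)E(1/Z)\le R_1$ if $Z\in[l,\Gamma l]$ for some $l>0$. Applying it in each risk set gives
$$
E\zeta^2=\sum_k\int_0^th_k^2S\bar\lambda_k\,E\Big\{\frac{\bar\lambda_k}{\lambda_k(s\mid X)}\,\Big|\,\tilde T\ge s\Big\}ds\le R_1E\xi^2.
$$
Consequently,
$$
E\xi^2=E\{(\xi-m)\zeta\}\le(E\sigma^2)^{1/2}(R_1E\xi^2)^{1/2},
$$
which proves the first claim.

For the second claim, fix $x$. Let $P$ and $P_x$ be the marginal and conditional laws of the event history on $[0,t]$, and let $\ell=dP/dP_x$. We have $S(s\mid x)\ge S(s)^\Gamma$. Thus $\ell\le\Gamma S(s)^{1-\Gamma}$ for an event at $s\le t$, and $\ell\le S(t)^{1-\Gamma}$ on $\{\tilde T>t\}$.

If $S(t)\le\eta$, choose $s_0\le t$ with $S(s_0)=\eta$, and let $\mathcal B=\{\tilde T\le s_0\}$. Otherwise, let $\mathcal B$ be the whole space. In both cases $P(\mathcal B^c)\le\eta$, and
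$$
\int_{\mathcal B}\ell^2\,dP_x=\int_{\mathcal B}\ell\,dP\le\Gamma\int_\eta^1u^{1-\Gamma}du+\eta^{2-\Gamma}\le B_\Gamma\eta^{2-\Gamma}.
$$
Since $E\xi=0$,
$$
m(x)P(\mathcal B)=\int_{\mathcal B}\{m(x)-\xi\}\,\ell\,dP_x-\int_{\mathcal B^c}\xi\,dP.
$$
The Cauchy–Schwarz inequality gives
$$
|m(x)|/2\le\sigma(x)(B_\Gamma\eta^{2-\Gamma})^{1/2}+(\eta E\xi^2)^{1/2}.
$$
Squaring proves the second claim. ∎

**Step 1: a submodel.** Return to $\xi^a$ in (1). Put
$$
g^a=\frac{\xi^a-E(\xi^a\mid X)}{e(a;X)},\qquad
W=\sum_a\kappa_a^2E\Big\{\frac{\operatorname{var}(\xi^a\mid X)}{e(a;X)}\Big\}.
$$
Multiply the law of $(X,T^a,\Delta^a)$ by $1+\epsilon\kappa_ag^a$. This preserves the law of $X$.

The resulting observed law belongs to the model, by the independent representation of Tsiatis (1975). To see this, generate an event and an independent censoring time from the marginal cause-specific hazards of the tilted $(T^a,\Delta^a)$. The cumulative event hazards are continuous, so there are no ties and this reproduces the tilted law. Draw $X$ from its tilted conditional law given $(T^a,\Delta^a)$. Couple the arms independently given $X$, and draw $A$ from the propensity score. Assumptions 1–4 then hold.

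Differentiating $d\Lambda^a_{k,\epsilon}=E_\epsilon(dN_k^a)/E_\epsilon(Y^a)$ at zero gives $\dot\psi=\sum_a\kappa_a^2E(\xi^ag^a)=W$. The observed score is $\kappa_Ag^A$, whose variance is also $W$. The convolution theorem yields $V'\ge W$.

**Step 2: comparison of the variances.** Fix an arm, and now let $m=E(\xi\mid X,\tilde C)$ and $\sigma^2=\operatorname{var}(\xi\mid X,\tilde C)$. Put $W_a^\circ=E(\sigma^2/e)$. Further conditioning reduces the expected variance, so $W\ge\sum_a\kappa_a^2W_a^\circ$. Also,
$$
E(\xi^2/e)=W_a^\circ+E(m^2/e).
$$

By Assumption 2, conditioning on $\tilde C$ does not change the marginal event hazards. Lemma 3 therefore applies given $\tilde C$, with $h_k(s)I\{s\le\tilde C\}$ in place of $h_k(s)$. After averaging, it gives $E\xi^2\le R_1E\sigma^2$ and hence $Em^2\le(R_1-1)E\sigma^2$. By Assumption 6,
$$
E(m^2/e)\le\rho(R_1-1)W_a^\circ,\qquad E\{E(\xi^2\mid\tilde C)/e\}\le\rho R_1W_a^\circ.
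$$
Summing the first inequality over the arms proves the first bound of the theorem.

For $\Gamma>2$, the second inequality and the second claim of Lemma 3 give
$$
E(m^2/e)\le8\,(B_\Gamma\eta^{2-\Gamma}+\eta\rho R_1)\,W_a^\circ.
$$
Take $\eta=\rho^{-1/(\Gamma-1)}/2$ and sum over the arms. This proves the second bound with $C_\Gamma=1+2^{\Gamma+1}B_\Gamma+4R_1$. ∎
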